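# Efficient Estimation in Biased Sampling Models with Unknown Weight Functions

Claude

*Autonomous unpublished manuscript*

The large sample theory of Gill and Wellner (1986) for biased sampling takes the weight functions as known. We treat two models in which they are unknown and nonparametric, with one method of estimation.

In the first, each of $s$ samples from a distribution $G$ is biased by an unknown function of a known statistic. No smoothness is required of $G$. Suppose that the log weights have bounded variation on the line, or are Hölder of order $\alpha>k/2$ on $[0,1]^k$, and that a maximal correlation which replaces Vardi's graph is less than one. Then the distribution function is estimated efficiently as a process. For $\alpha<k/2$, uniform $\sqrt n$-consistency is in general impossible.

In the second there is one sample, whose density is a product of an unknown number of unknown positive functions of unknown linear indices. This covers regression and independent component analysis after several stages of selection. Suppose that the factors have finite Fisher information and non-polynomial logarithms, that the directions are generic, and that any covariates have density bounded below on some ball. Then the number of factors is estimated consistently, and the directions, up to order and sign, at rate $\sqrt n$. Under a tail condition, such as log-concavity up to a bounded factor, the estimators have the efficient influence function.

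*AMS Subject Classifications:* 62G05, 62G20, 62D05.

*Key Words and Phrases:* Selection bias, unknown weights, information bounds, ridge functions.

## 1. Introduction: two models with unknown weights, and an estimator

We observe iid copies of $(Y,Z)$ with law
$$P(dy,dz)=e^{B(y,z)}\,\mu(dy|z)\,G(dz).\tag{1.1}$$
The kernel $\mu$ is known. The log weight $B$ and the measure $G$ are unknown. Some structure is needed to separate them, and we consider two kinds.

**The $s$-sample model.** Here $G$ is a distribution on an arbitrary space, and $Y\in\{1,\dots,s\}$ records the sample to which $Z$ belongs:
$$P(Y=j,\ Z\in dz)=w_j(z)\,e^{b_j(T_jz)}\,G(dz).\tag{1.2}$$
The functions $w_j\ge0$ and the statistics $T_j$ are known. The functions $b_j$, which absorb the sampling fractions and normalizing constants, are not. Constant $T_j$ give the iid form of the model of Vardi (1985). Call $V=(Y,T_YZ)$ the *stratum*, and let $\rho$ be the maximal correlation between $Z$ and $V$. Our conditions are:

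- **(A1)** $1/\sum_jw_j$ is bounded.
- **(A2)** Each $b_j$ lies in a known normed space which contains the constants and is dense in $L_2(Q)$ for every law $Q$. Its unit ball is uniformly bounded and has $\eta$-bracketing entropy at most $C\eta^{-\gamma}$ in every $L_2(Q)$, where $0<\gamma<2$.
- **(A3)** $\rho<1$.

Condition (A2) holds for functions on a finite set, functions of bounded variation on $R$, and $C^\alpha([0,1]^k)$ with $\alpha>k/2$; see van der Vaart and Wellner (1996), section 2.7. For constant $T_j$, (A3) says that Vardi's graph is connected.

**The index model.** Here $X=(Y,Z)\in R^q\times R^p$, with $q\ge1$, $p\ge0$, $p+q\ge2$, and
$$P(dy,dz)=\exp\Big\{\sum_{j=1}^m b_j(\theta_j^Tx)\Big\}\,dy\,G(dz).\tag{1.3}$$
All of $m$, $\theta_j$, $b_j$ and the measure $G$ are unknown. Such a law arises when, in the population, $q$ linear combinations of $X$ are independent of each other and of $Z$, and units then pass $m-q$ stages of selection, each acting through one linear index.Write $\theta_j=(\theta_j^y,\theta_j^z)$, and normalize $b_j(0)=0$. A *relation* is a tuple of polynomials $(p_1,\dots,p_m)$ for which $\sum_jp_j(\theta_j^Tx)$ does not depend on $y$. A relation can be moved between $B$ and $G$ without changing $P$. Our conditions are:

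- **(B1)** $|\theta_j^y|=1$, and no two $\theta_j$ are proportional. Each $b_j$ is locally absolutely continuous, is not a polynomial, and has finite Fisher information: $P[(1+|X|^2)\,b_j'(\theta_j^TX)^2]<\infty$.
- **(B2)** If $p>0$, $G$ dominates a positive multiple of Lebesgue measure on some open ball.
- **(B3)** For $1\le k<m$, the rank of $\{(\theta_j^Tx)^k\}_{j\le m}$ modulo polynomials in $z$ is the largest possible for $m$ linear forms.

Condition (B3) excludes only a proper algebraic set of directions. It is automatic if $m\le2$, $m=q$ or $p+q=2$. For efficiency we also use:

- **(B4)** One of the following holds:
  - (a) $m=q$;
  - (b) $m=2$, and $G$ has bounded support, on which $\int e^Bdy$ is bounded;
  - (c) $P$ has a Lebesgue density within constant factors of a log-concave density.

Under (A1)–(A3), Theorem 4.2 gives an efficient functional central limit theorem for $G$. Theorem 3.2 shows that the threshold $\alpha=k/2$ cannot be lowered. Under (B1)–(B3), Theorem 4.3 gives $\sqrt n$-consistent estimators and confidence intervals for the directions and for contrasts of the $b_j$. With (B4) these estimators have the efficient influence function. Both theorems follow from Theorem 4.1, which never estimates an influence function.

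For known weights the theory is due to Gill and Wellner (1986) and Gill, Vardi and Wellner (1988). Gilbert, Lele and Vardi (1999) and Gilbert (2000) allow the weights a finite-dimensional parameter. With $w_j\equiv1$, (1.2) is a data fusion model in the sense of Li and Luedtke (2023) and Graham, Carone and Rotnitzky (2024). They characterize influence functions, and their estimators rest on convergence rates for estimated conditional distributions. We need no such rates.

The index model grows out of the last example of Gill and Wellner, a stratified regression in which independence makes up for a disconnected graph. Bickel and Ritov (1991) and Cosslett (2013) treat that example with known strata. Zhang et al. (2016) study identifiability under unknown selection on the response, and Kouridakis et al. (2026) treat an unknown truncation set with Gaussian errors. For $m=q$ and $p=0$, Chen and Bickel (2006) obtain efficiency under further smoothness conditions. For $m>q$ and $p=0$, (1.3) is the density model of Friedman, Stuetzle and Schroeder (1984) and Teh et al. (2003), for which we know of no earlier efficiency theory. Separating ridge functions by directional derivatives is classical; see Kagan, Linnik and Rao (1973) and Buhmann and Pinkus (1999).

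Our estimator minimizes variance subject to a bound on worst-case bias, as in Donoho (1994) and Javanmard and Montanari (2014). Hirshberg and Wager (2021) showed that this idea gives efficiency for linear functionals of a regression function without smoothness of the influence function. We apply it to nonlinear functionals over a confidence set. We make no claim about computational cost.

Consistency is the subject of section 2, lower bounds of section 3, and asymptotic normality of section 4. Section 5 contains examples. We now define the estimator.

Write $a_n\lesssim b_n$ if $a_n\le C(\log n)^Cb_n$, uniformly in any running indices. Write *whp* for "with inner probability tending to one". Approximate optimizers are taken measurable. Besides the main sample of size $n$, with empirical measure $\mathbb P_n$, we set aside two auxiliary samples of size $\lceil n/\log n\rceil$, at no asymptotic cost.

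Choose a window $\Omega_n=\mathbf Y_n\times\mathbf Z_n$ with $P(\Omega_n)\to1$. Observations outside it are discarded, and functions on $\Omega_n$ are extended by zero. Choose also a family $\{B_\xi:\xi\in\Xi_n\}$ of functions on $\Omega_n$ such that, for some $0<\gamma<2$,
$$B=B_{\xi_0}\text{ on }\Omega_n\text{ for some }\xi_0,\qquad |B_\xi|\le\log\log n,\qquad \log N_{[\,]}(\eta,\{B_\xi\},L_2(P))\lesssim\eta^{-\gamma}.\tag{1.4}$$
Let $\nu(\cdot|z)$ be $\mu(\cdot|z)$ restricted to $\mathbf Y_n$ and normalized. Let $Q_\xi(dy|z)\propto e^{B_\xi}\nu(dy|z)$, and put $Q_0=Q_{\xi_0}$. Define
$$d_n^2(\xi,\xi')=\mathbb P_n[1_{\Omega_n}\operatorname{Var}_\nu(B_\xi-B_{\xi'})],\qquad d^2(\xi)=P[1_{\Omega_n}\operatorname{Var}_\nu(B_\xi-B)].$$
Fix $a$ with $1/4<a<1/(2+\gamma)$, and set $\delta_n=n^{-a}$ and $\epsilon_n=n^{-1/4-a}$. Thus $\delta_n^2\ll\epsilon_n\ll n^{-1/2}$, by powers of $n$.

Let $\psi_n(\xi)$ be a real functional, which may depend on the $Z_i$.

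1. Let $\tilde\xi$ maximize, to within $1/n$, the average of $\log(dQ_\xi/d\nu)$ over the first auxiliary sample.
2. Put $\mathcal C_n=\{\xi:d_n(\xi,\tilde\xi)\le\delta_n\}$.
3. Consider constants $c$ and arrays $f=(f_1,\dots,f_n)$ of functions of $y$, with $|f_i|\le\log^2n$ and $f_i=0$ for discarded observations. Write $Q_\xi f_i=\int f_i\,dQ_\xi(\cdot|Z_i)$. Call $(c,f)$ *admissible* if
$$\sup_{\xi\in\mathcal C_n}\Big|c+\frac1n\sum_iQ_\xi f_i-\psi_n(\xi)\Big|\le\epsilon_n.\tag{1.5}$$
Let $(\hat c,\hat f)$ minimize $n^{-1}\sum_iQ_{\tilde\xi}f_i^2$ among admissible pairs, to within $1/n$. Take it to be zero if there is none.

The estimator and its estimated variance are
$$\hat\psi=\hat c+\frac1n\sum_i\hat f_i(Y_i),\qquad \hat\sigma^2=\frac1n\sum_i\operatorname{Var}_{Q_{\tilde\xi}}(\hat f_i).\tag{1.6}$$
Let $\mathcal F_n$ be generated by the auxiliary samples, the $Z_i$ and the indicators of retention. Then $(\hat c,\hat f)$ is $\mathcal F_n$-measurable. Given $\mathcal F_n$, the retained $Y_i$ are independent with laws $Q_0(\cdot|Z_i)$.

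## 2. Consistency

**Theorem 2.1 (Consistency of $\mathcal C_n$).** *Under (1.4), whp $d_n(\tilde\xi,\xi_0)\le\delta_n$ and*
$$\{\xi:d(\xi)\le\delta_n/2\}\subset\mathcal C_n\subset\{\xi:d(\xi)\le2\delta_n\}.$$

Put $\lambda=\log\log n$. In the $s$-sample model we discard nothing, and $\Xi_n$ consists of the tuples of functions of norm at most $\lambda^{1/2}$. Then (A2) gives (1.4) for large $n$.

In the index model the window is chosen from the second auxiliary sample. Let $L$ be the largest integer up to $\lambda^{1/8}$ for which every slab
$$\{x:t\le\tau^Tx\le t+\lambda^{-2}\},\qquad |t|\le3L^2,\quad|\tau^y|=1,\quad|\tau^z|\le L,$$
has empirical mass at least $\lambda^{-5/2}$. Take $L=1$ if there is none. Let $\Omega_n=\{|y|\le L,\ |z|\le L\}$. Let $\Xi_n(k)$ index the sums $\sum_{j\le k}a_j(\tau_j^Tx)$, with $\tau_j$ as in the display, $a_j(0)=0$, and $\int_{-3L^2}^{3L^2}a_j'^2\le\lambda$.

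**Proposition 2.1.** *Under (B1) and (B2), $L\to_p\infty$, and whp $\int_{-3L^2}^{3L^2}b_j'^2\le\lambda/4$ for all $j$. Whp (1.4) holds with $\gamma=1$, both for $\Xi_n(m)$ and for $\bigcup_{k\le L}\Xi_n(k)$.*

After its proof we condition on the second auxiliary sample. Passing to subsequences, we may then treat $L$ as a nonrandom sequence with these properties.

A *test function* is a smooth function with compact support. A tuple $(\kappa_j)$ of test functions on $R$ is *balanced* if $\sum_j\int\kappa_jp_j=0$ for every relation.

**Proposition 2.2.** *Assume (B1) and (B2). For large $n$, the factors of any $\xi=(\tau_j,a_j)\in\Xi_n(m)$ with $d(\xi)\le2\delta_n$ can be reordered, and their signs changed, so that*
$$|\tau_j-\theta_j|\lesssim\delta_n,\qquad\Big|\sum_j\int\kappa_j\,(a_j-b_j)\Big|\lesssim\delta_n\quad\text{for each fixed balanced tuple}.\tag{2.1}$$

**Corollary 2.1.** *Form $\mathcal C_n$ from $\bigcup_{k\le L}\Xi_n(k)$, and let $\hat m$ be the least number of factors among its members. Under (B1) and (B2), $\hat m=m$ whp.*

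Indeed, $\mathcal C_n$ contains the truth. A member with fewer than $m$ factors, padded with zero functions along a repeated direction, would contradict (2.1). We therefore run the estimator with $\Xi_n(\hat m)$ and analyze it as if $m$ were known.

The proofs use some elementary bounds and two lemmas. Let $\Delta=B_\xi-B$. The laws proportional to $e^{t\Delta}Q_0$, $0\le t\le1$, have $\nu$-densities between $\log^{-2}n$ and $\log^2n$. Taylor expansion in $t$ gives, at each $z$,
$$\operatorname{Var}_\nu\Delta\lesssim\log Q_0e^\Delta-Q_0\Delta\lesssim\operatorname{Var}_\nu\Delta,\tag{2.2}$$
$$|Q_\xi f-Q_0f-\operatorname{Cov}_{Q_0}(f,\Delta)|\lesssim\|f\|_\infty\operatorname{Var}_\nu\Delta.\tag{2.3}$$
In particular, $|Q_\xi f-Q_0f|\lesssim\|f\|_\infty(\operatorname{Var}_\nu\Delta)^{1/2}$.

**Lemma 2.1.** *Let $\{\phi_{\xi,g}\}$ have supremum norm $\lesssim1$ and bracketing entropy $\lesssim\eta^{-\gamma}$, and suppose $\|\phi_{\xi,g}\|_{P,2}\lesssim d(\xi)$. Then for some $c>0$, whp,*
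$$|(\mathbb P_n-P)\phi_{\xi,g}|\le n^{-c}\,(d^2(\xi)+\delta_n^2)\quad\text{for all }\xi,g.$$
*The same holds for an auxiliary sample.*

*Proof.* Lemma 3.4.2 of van der Vaart and Wellner (1996) concerns a class bounded by $M$ in supremum norm and by $\sigma$ in $L_2$. It bounds the expected supremum of $|\mathbb P_n-P|$ by $C(Jn^{-1/2}+J^2M\sigma^{-2}n^{-1})$, where $J=\int_0^\sigma(1+\log N_{[\,]})^{1/2}$. On $\{d\le t\}$ with $t\ge\delta_n$ this is $\lesssim t^2(u+u^2)$, where $u=n^{-1/2}\delta_n^{-1-\gamma/2}$ is a negative power of $n$. Apply Markov's inequality on $O(\log n)$ dyadic shells. □

The classes to which we apply the lemma are pointwise Lipschitz in $B_\xi$, with respect to $|\cdot|+\nu|\cdot|$ and with constants $\lesssim1$. They therefore inherit the entropy bound in (1.4).

*Proof of Theorem 2.1.* Apply Lemma 2.1 on the auxiliary sample to $\phi_\xi=\log(dQ_\xi/dQ_0)$. By (2.2), $d^2(\xi)\lesssim-P\phi_\xi$. Hence
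$$d^2(\tilde\xi)\lesssim n^{-c}(d^2(\tilde\xi)+\delta_n^2)+n^{-1},$$
so that $d(\tilde\xi)=o(\delta_n)$ whp. Applied to $1_{\Omega_n}\operatorname{Var}_\nu(B_\xi-B)$, the lemma gives $|d_n^2(\xi,\xi_0)-d^2(\xi)|\le n^{-c}(d^2(\xi)+\delta_n^2)$ for all $\xi$. The triangle inequality for $d_n$ finishes the proof. □

*Proof of Proposition 2.1.* Slabs form a Vapnik–Chervonenkis class, so their empirical masses are uniformly within $o_p(\lambda^{-3})$ of their probabilities. For fixed $L$, (B2) and the continuity of $B$ bound the densities of the variables $\tau^TX$ uniformly away from zero on the relevant interval. Hence $L\to_p\infty$.

Let $\pi_j$ be the density of $\theta_j^TX$. The derivative of $B$ in the direction $(\theta_j^y,0)$ lies in $L_2(P)$, by (B1). Integration by parts in $y$ shows that $\pi_j'/\pi_j$ is the conditional expectation of this derivative given $\theta_j^TX$. So $\pi_j$ has finite Fisher information, and is therefore bounded and Hölder of order $1/2$.

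Thus $\pi_j$ varies by $O(\lambda^{-1})$ across a slab. Whp it follows that $\pi_j\ge\lambda^{-1/2}/2$ on $[-3L^2,3L^2]$, and so $\int_{-3L^2}^{3L^2}b_j'^2=O(\lambda^{1/2})$.

With at most $L$ factors, $|B_\xi|\le\sqrt2L^2\lambda^{1/2}\le\lambda$ for large $n$. The $a_j$ range over a Sobolev ball with supremum-norm entropy $\lesssim1/\eta$ (Birman and Solomjak, 1967). They are Hölder of order $1/2$, so discretizing the directions adds only a logarithmic term. □

Let $O$ be the product of $R^q$ with the ball in (B2). For fixed $j$ put $v_0=(\theta_j^y,0)$, and for $k\ne j$ choose $v_k\perp\theta_k$ with $\theta_j^Tv_k=1$. Let $\mathcal L_j$ be the product of the derivatives in these $m$ directions. It annihilates functions of $z$ and functions of $\theta_k^Tx$ for $k\ne j$, and it sends $a(\theta_j^Tx)$ to $a^{(m)}(\theta_j^Tx)$. Consequently the largest degree $k_0$ occurring in a relation is less than $m$.

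The $j$th *marginal* $\kappa_j$ of a test function $\varphi$ on $O$ is defined by $\int\varphi(x)a(\theta_j^Tx)\,dx=\int\kappa_ja$ for all $a$. Using $\theta_j^Tx$ as a coordinate, we see that every test function on $R$ is the $j$th marginal of some $\varphi$.

**Lemma 2.2.** *A tuple of test functions is balanced if and only if it is the tuple of marginals of a test function $\varphi$ on $O$ with $\int\varphi\,dy\equiv0$.*

*Proof.* If $\varphi$ has $j$th marginal $\kappa$, then $\mathcal L_j\varphi$ has $j$th marginal $\kappa^{(m)}$, zero other marginals, and zero $y$-integrals. So the attainable tuples contain all tuples of $m$th derivatives. These form a subspace of finite codimension, whose annihilator consists of the tuples of polynomials of degree less than $m$. Such a tuple annihilates every attainable tuple exactly when it is a relation. □

*Proof of Proposition 2.2.* On any fixed compact subset of $O$, $B_\xi-B$ differs from a function of $z$ by $\lesssim\delta_n$ in Lebesgue $L_2$ norm.

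Fix $j$. For each $k$ choose a unit vector $e_k\perp\tau_k$ with $\theta_j^Te_k=\operatorname{dist}(\theta_j,R\tau_k)$. As distributions,
$$\mathcal L_j\,\partial_{e_1}\cdots\partial_{e_m}(B-B_\xi)=b_j^{(2m)}(\theta_j^Tx)\prod_k\operatorname{dist}(\theta_j,R\tau_k).$$
Since $b_j$ is not a polynomial, some fixed test function on $O$ is not annihilated by $b_j^{(2m)}(\theta_j^Tx)$. Pairing with it shows that the product is $\lesssim\delta_n$.

Thus each $\theta_j$ is close to one of the lines $R\tau_k$. No line is close to two of the $\theta_j$, so this matching is a bijection, and the other $m-1$ distances are bounded below. The normalization $|\tau_j^y|=|\theta_j^y|=1$ now gives the first bound in (2.1).

Because $\int a_j'^2\le\lambda$, replacing $a_j(\tau_j^Tx)$ by $a_j(\theta_j^Tx)$ costs $\lesssim\delta_n$ in $L_2$ on compact sets. Pairing with the function $\varphi$ of Lemma 2.2 gives the second bound. □

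## 3. Lower bounds

We use the convolution theorem (Begun et al., 1983; van der Vaart and Wellner, 1996, section 3.11). If a parameter's derivative along a linear family of Hellinger differentiable paths is represented by an element of the closure of their scores, that element is the *efficient influence function*. The limit law of every regular estimator then contains the corresponding Gaussian law as a convolution factor.

In the $s$-sample model let $F$ be the law of $Z$, and let $r=dG/dF=1/\sum_jw_je^{b_j}$, which is bounded. Define
$$K\phi=E[\phi(Z)|V],\qquad K^*a=E[a(V)|Z],\qquad M=I-KK^*.$$
On functions of mean zero $K$ has norm $\rho$, so $M$ is invertible there under (A3). For bounded $h$ put $h^\circ=r(h-G(h))$ and $m_h=M^{-1}Kh^\circ$.

**Theorem 3.1 (Information bound for $G$).** *Under (A1)–(A3), the efficient influence function of $G(h)$ is*
$$\tilde h=h^\circ(Z)+K^*m_h(Z)-m_h(V),\tag{3.1}$$
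*and*
$$P(\tilde h\tilde g)=F(h^\circ g^\circ)+\langle Kh^\circ,M^{-1}Kg^\circ\rangle.\tag{3.2}$$
*If instead $\rho=1$, the ratio of the variance bound to $F(h^{\circ2})$ is unbounded over bounded $h$.*

*Proof.* Tilt $G$ by $e^{t\phi}$, with $\phi$ bounded, and replace $b$ by $b+ta$. After normalization the score is $\phi(Z)+a(V)$ minus its mean, and $G(h)$ has derivative $F(h^\circ\phi)$. So a mean-zero $S$ represents the derivative exactly when $E[S|Z]=h^\circ$ and $E[S|V]=0$. The function (3.1) has these properties and lies in the closure of the scores. They also give (3.2).

Any representing $S$ satisfies
$$\|h^\circ\|^2=P[S(h^\circ-Kh^\circ)]\le\|S\|\,(\|h^\circ\|^2-\|Kh^\circ\|^2)^{1/2}.$$
The $h^\circ$ are dense among the mean-zero functions in $L_2(F)$, which proves the last assertion. □

For constant $T_j$, $M$ is a rescaling of the matrix $M$ of Gill and Wellner, and (3.2) is their covariance. When the weights are rough, however, a finite bound does not suffice. The next argument follows Robins et al. (2009).

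**Theorem 3.2 (Rough weights).** *Let $s=2$, $w_1=w_2=1$, $Z=(U,W)\in[0,1]^k\times\{-1,1\}$, $T_1=U$ and $T_2=W$. Let $0<\alpha<k/2$. There are constants $C$, $c>0$ and $\rho_0<1$ such that, over the laws with $\|b_1\|_{C^\alpha}\le C$, $|b_2|\le C$ and $\rho\le\rho_0$,*
$$\liminf_n\ \inf_{\hat\psi}\ \sup_P\ P\big(|\hat\psi-G(W)|>c\,n^{-2\alpha/(2\alpha+k)}\big)>0.$$

*Proof.* Let $U$ be uniform on a regular grid of $N\asymp n^{2k/(2\alpha+k)}$ points, and put $e=c_0N^{-\alpha/k}$. Give the grid points independent random signs $\sigma_u$, with average $\bar\sigma$, and let $E(W|U)=\sigma_U/2$. Put $J=1$ if $Y=1$ and $J=-1$ if $Y=2$. Compare
$$H_0:\ E(J|U,W)=e\sigma_U,\qquad H_1:\ E(J|U,W)=eW/2.$$
Under $H_0$, (1.2) holds with $b_2$ constant and $G$ the law of $Z$ given $Y=2$. On the grid $b_1$ is a constant plus $O(e)$, so disjoint smooth bumps extend it with bounded Hölder norm. Under $H_1$, (1.2) holds with $b_1$ constant and $G$ the law of $Z$ given $Y=1$.

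In both cases $|E_G(W|U)|\le3/4$ for large $n$. Hence $\rho\le\rho_0$, by (5.1) below. Direct calculation gives $G(W)=-e/2+O(|\bar\sigma|)$ under $H_0$, and $G(W)=e/2+O(|\bar\sigma|)$ under $H_1$. Here $\bar\sigma=O_p(N^{-1/2})=o_p(e)$.

Average over the signs. The $Z_i$ then have the same joint law under both hypotheses. Given the $Z_i$, labels at different grid points are independent. At a point observed once, $E(\sigma_U|W)=W/2$, so the two conditional laws agree. At a point observed $l\ge2$ times their Kullback–Leibler divergence is $O(le^2)$, by convexity. The total divergence is $O(e^2n^2/N)=O(c_0^2)$. For small $c_0$ the two mixtures cannot be told apart reliably, and the result follows. □

In the index model, $\psi$ will be either a coordinate of some $\theta_j$ or a *contrast* $\int\kappa b_j$. Here $\kappa$ is a test function orthogonal to the polynomials of degree at most $k_0$, so that contrasts are unaffected by relations. Consider the functions
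$$A=\sum_j\big\{(\dot\theta_j^TX)\,b_j'(\theta_j^TX)+a_j(\theta_j^TX)\big\},\qquad\dot\theta_j^y\perp\theta_j^y,\tag{3.3}$$
where the $a_j$ are test functions. Let $\dot\psi$ be the corresponding derivative of $\psi$, that is, a coordinate of $\dot\theta_j$ or $\int\kappa a_j$. Let $\mathcal T_0$ be the closure in $L_2(P)$ of the functions $A-E[A|Z]$.

Let $\mathcal D$ consist of the bounded, compactly supported $D(y,z)$ with bounded $y$-derivatives of all orders and $\int D\,dy\equiv0$. Their marginals $\kappa_j^D$, taken with respect to $dy\,G(dz)$, form balanced tuples. All balanced tuples occur: multiply the function in Lemma 2.2 by the bounded $G$-density of Lebesgue measure on the ball. Put
$$\mathcal S_\psi=\{S=De^{-B}:\ D\in\mathcal D,\ P(SA)=\dot\psi\text{ for all }A\text{ in (3.3)}\}.$$

**Theorem 3.3 (Information in the index model).** *Under (B1) and (B2), $\mathcal S_\psi$ is nonempty. Let $S^\circ$ be the element of least norm in its $L_2(P)$ closure. If (B4) also holds, then $S^\circ\in\mathcal T_0$.*

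Suppose that the submodel in which only $\theta$ varies is Hellinger differentiable, with the centered scores given by (3.3). This is the usual condition for an information bound to be defined. The first assertion then says that the bound is finite. The second says that $S^\circ$ is the efficient influence function.

*Proof.* Let $\mathcal S=\{De^{-B}:D\in\mathcal D,\ \kappa^D=0\}$. Call (3.3) with all $a_j=0$ a $\theta$-score.

*Step 1: a $\theta$-score with $\dot\theta\ne0$ is not orthogonal to $\mathcal S$.* If $\dot\theta_j\ne0$, it is not parallel to $\theta_j$, so there is $v\perp\theta_j$ with $v^T\dot\theta_j=1$. The operator $\partial_v\mathcal L_j^2$ annihilates functions of $z$ and functions of each $\theta_k^Tx$. It sends the $\theta$-score to $b_j^{(2m+1)}(\theta_j^Tx)\ne0$. Applying it to a suitable test function on $O$ produces the required member of $\mathcal S$.

To construct an element of $\mathcal S_\psi$, first choose $D$ with the right marginals. These are zero for a coordinate, and $\kappa$ in position $j$ for a contrast. By Step 1, adding a member of $\mathcal S$ adjusts the inner products with the $\theta$-scores at will.

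The function $S^\circ$ is orthogonal to every member of $\mathcal S$ that is orthogonal to the $\theta$-scores. So $S^\circ$ is a $\theta$-score plus a function $\phi\perp\mathcal S$. Also $E[S^\circ|Z]=0$. It remains to show that $\phi$ is an $L_2(P)$ limit of sums $\sum_ja_j(\theta_j^TX)+c(Z)$ with square integrable terms.

*Step 2: $\phi=\sum_ja_j(\theta_j^Tx)+c(z)$ a.e., with locally integrable $a_j$.* The integral $\int D\phi\,dy\,dG$ depends on $D\in\mathcal D$ only through $\kappa^D$. Extend this linear functional from the balanced tuples to all tuples, and write it as $\sum_j\langle a_j,\kappa_j\rangle$. By the construction in Lemma 2.2, $a_j$ is continuous on $m$th derivatives, and hence is a distribution. On $O$, the distribution $\phi-\sum_ja_j(\theta_j^Tx)$ does not depend on $y$.

Let $\omega$ be a smooth probability density on $R$ with small support. In $\mathcal L_j$, replace each derivative $\partial_v$ by the operator $g\mapsto g-\int g(\cdot-tv)\,\omega(t)\,dt$. Applying the result to $\phi$ shows that the convolution of $a_j$ with $(\delta_0-\omega)^{*m}$ is locally integrable. This convolution differs from $a_j$ by a smooth function, so $a_j$ is locally integrable too. Finally, $\phi-\sum_ja_j(\theta_j^Tx)$ is annihilated by all of $\mathcal D$, and so is a function of $z$.

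*Step 3: the tails.* Under (B4a), the variables $\theta_1^TX,\dots,\theta_m^TX,Z$ are independent. Since the sum is in $L_2(P)$, so is each term.

Under (B4b), averaging the identity of Step 2 over $|y|\le1$ shows that $c\in L_2(G)$, and hence $c(Z)\in L_2(P)$. Truncating $a_1$ and $a_2$ at $\pm N$ does not increase $|a_1+a_2|$. Dominated convergence applies as $N\to\infty$.

Under (B4c), let $\pi$ be the log-concave density. Let $\omega$ now be a smooth probability density on a small ball, centered at $x_0$, where $\pi$ is bounded below. For $1/2<t<1$ put
$$\phi_t(x)=\int\phi(tx+(1-t)u)\,\omega(u)\,du.$$
Log-concavity and the boundedness of $\pi$ give
$$\pi(tx+(1-t)u)\ge c_1\pi(x)^t\ge c_2\pi(x).\tag{a}$$
So the maps $\phi\mapsto\phi_t$ are uniformly bounded on $L_2(P)$, and $\phi_t\to\phi$ as $t\uparrow1$.

The function $\phi_t$ has the form in Step 2, with smooth $a_{j,t}$. By (a) and Cauchy–Schwarz,
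$$|a_{j,t}^{(m)}(\theta_j^Tx)|=|\mathcal L_j\phi_t(x)|\le C_t\,\pi(x)^{-t/2}.$$
On the segment from $x_0$ to $x$ we have $\pi\ge c_3\pi(x)$. Taylor's formula therefore gives
$$|a_{j,t}(\theta_j^Tx)|\le C_t(1+|x|)^m\pi(x)^{-t/2}.$$
This is in $L_2(P)$ because $\pi^{1-t}$ decays exponentially. The remaining term, a function of $z$, is then in $L_2(P)$ as well. □

## 4. Asymptotic normality and efficiency

For arrays put
$$\langle f,f'\rangle_n=\frac1n\sum_iQ_0(f_if_i'),\qquad \mathbb N_n(f)=\frac1{\sqrt n}\sum_i\{f_i(Y_i)-Q_0f_i\}.$$
A function $S(y,z)$ defines the array $S(\cdot,Z_i)$ on the retained observations. Call $A\in L_2(P)$ a *score* if $\sqrt n(B_{\xi_n}-B)1_{\Omega_n}\to A$ in $L_2(P)$ for some $\xi_n\in\Xi_n$. Let $\mathcal T$ be the closed span of the centered scores $\bar A=A-E[A|Z]$.

**Theorem 4.1 (General CLT).** *Assume (1.4), and let $\psi_n(g,\cdot)$, $g\in\mathcal G$, be a family of functionals. Suppose there are nonrandom functions $S_{n,g}$ on $\Omega_n$, with $|S_{n,g}|\le\log^2n$, $Q_0S_{n,g}=0$ and bracketing entropy $\lesssim\eta^{-\gamma}$, such that whp*
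$$\sup_g\ \sup_{d(\xi)\le2\delta_n}\big|\psi_n(g,\xi)-\psi_n(g,\xi_0)-P[S_{n,g}(B_\xi-B)]\big|\le\epsilon_n/2.\tag{4.1}$$

*(i) Whp, for all $g$,*
$$|\hat\psi(g)-\psi_n(g,\xi_0)-n^{-1/2}\mathbb N_n(\hat f_g)|\le\epsilon_n,\qquad\|\hat f_g\|_n^2\le PS_{n,g}^2+n^{-1/4}.$$

*Suppose also that $S_{n,g}\to S_g$ in $L_2(P)$, uniformly in $g$, and that $\{S_g\}$ is totally bounded.*

*(ii) If $S_g$ is not orthogonal to $\mathcal T$, then $\sqrt n\{\hat\psi(g)-\psi_n(g,\xi_0)\}/\hat\sigma\to_dN(0,1)$.*

*(iii) If every $S_g$ lies in $\mathcal T$, then $\sup_g\|\hat f_g-S_{n,g}\|_n\to_p0$, and for each $g$*
$$\hat\psi(g)=\psi_n(g,\xi_0)+\mathbb P_nS_g+o_p(n^{-1/2}).$$

The $S_{n,g}$ may depend on $P$ in any way, since the estimator does not use them.

*Proof.* (i) Apply Lemma 2.1 to $1_{\Omega_n}Q_\xi S_{n,g}$, and use (2.3). Whp, uniformly on $\mathcal C_n$,
$$\Big|\frac1n\sum_iQ_\xi S_{n,g}(\cdot,Z_i)-P[S_{n,g}(B_\xi-B)]\Big|\lesssim\delta_n^2.$$
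By (4.1), the pair $(\psi_n(g,\xi_0),S_{n,g})$ is therefore admissible. So the program has a solution, and (1.5) at $\xi_0\in\mathcal C_n$ is the first assertion.

For every array bounded by $\log^2n$, the objective differs from $\|f\|_n^2$ by $\lesssim d_n(\tilde\xi,\xi_0)\le\delta_n$. The maximal inequality quoted in Lemma 2.1 gives, whp,
$$\sup_{g,g'}|\langle S_{n,g},S_{n,g'}\rangle_n-P(S_{n,g}S_{n,g'})|\lesssim n^{-1/2}.\tag{a}$$
Comparing $\hat f_g$ with the admissible array $S_{n,g}$ now gives
$$\|\hat f_g\|_n^2\le\|S_{n,g}\|_n^2+n^{-1/4}/2,\tag{b}$$
and with it the second assertion.

For (ii) and (iii), let $A$ be a score with sequence $\xi_n$, and put $\Delta_n=B_{\xi_n}-B$. Then $d(\xi_n)\lesssim n^{-1/2}$, so $\xi_n\in\mathcal C_n$ whp. Put $e_g=\hat f_g-S_{n,g}$. Both arrays satisfy (1.5) at $\xi_n$ and at $\xi_0$, so
$$\Big|\frac1n\sum_i(Q_{\xi_n}-Q_0)e_{g,i}\Big|\le4\epsilon_n.$$
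By Markov's inequality, $d_n^2(\xi_n,\xi_0)\lesssim1/n$ whp. Hence (2.3) yields
$$\sup_g|\langle e_g,\sqrt n(\Delta_n-Q_0\Delta_n)\rangle_n|\to_p0.$$
Since $P(\Omega_n)\to1$, we have $\sqrt n(\Delta_n-Q_0\Delta_n)1_{\Omega_n}\to\bar A$ in $L_2(P)$. The norms $\|e_g\|_n$ are bounded whp. Therefore
$$\sup_g|\langle e_g,\bar A\rangle_n|\to_p0.\tag{c}$$

(ii) Choose $A$ with $P(S_g\bar A)\ne0$. By (c) and Cauchy–Schwarz, the conditional variance $\|\hat f_g-Q_0\hat f_g\|_n^2$ of $\mathbb N_n(\hat f_g)$ is bounded away from zero whp. It differs from $\hat\sigma^2$ by $\lesssim\delta_n$. The summands are bounded by $2\log^2n$, so Lyapunov's theorem applies given $\mathcal F_n$.

(iii) For any $\eta>0$, finitely many linear combinations of centered scores approximate all the $S_g$ to within $\eta$. By (a) and the law of large numbers, they approximate all the $S_{n,g}$ to within $3\eta$ in $\|\cdot\|_n$, whp. So (c) gives $\sup_g|\langle e_g,S_{n,g}\rangle_n|\to_p0$. By (b),
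$$\|e_g\|_n^2=\|\hat f_g\|_n^2-\|S_{n,g}\|_n^2-2\langle e_g,S_{n,g}\rangle_n\le o_p(1),$$
uniformly in $g$. Conditional Chebyshev gives $\mathbb N_n(e_g)\to_p0$. Finally, $\mathbb N_n(S_{n,g})=\sqrt n\,\mathbb P_nS_g+o_p(1)$. □

We turn to the $s$-sample model. Let $\mathbb F_n$ be the empirical measure of the $Z_i$. For a candidate $\xi=(a_1,\dots,a_s)$ put $r_\xi=1/\sum_jw_je^{a_j\circ T_j}$. We estimate
$$\psi_n(g,\xi)=\mathbb F_n(gr_\xi)/\mathbb F_n(r_\xi),\tag{4.2}$$
which is Vardi's formula evaluated at the candidate weights.

Let $\mathcal H$ be a uniformly bounded class whose bracketing numbers are bounded by one polynomial in $1/\eta$ in every $L_2(Q)$. Indicators of orthants in Euclidean space form such a class. For $0\le l\le l_n=\lceil\log_2n\rceil$, let $\Pi_lh$ be a nearest point to $h$ in a minimal $2^{-l}$-net of $\mathcal H$ in $L_2(\mathbb F_n)$. Define
$$\mathbb G_n(h)=\hat\psi(\Pi_0h)+\sum_{l=1}^{l_n}\hat\psi(\Pi_lh-\Pi_{l-1}h).$$

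**Theorem 4.2 (CLT for $\mathbb G_n$).** *Under (A1)–(A3), $\sqrt n(\mathbb G_n-G)$ converges weakly in $\ell^\infty(\mathcal H)$ to a centered Gaussian process with covariance (3.2). Each $\mathbb G_n(h)$ has influence function $\tilde h$, so $\mathbb G_n$ is regular and efficient.*

*For each bounded $h$, $\hat\psi(h)$ is $\sqrt n$-consistent for $G(h)$ uniformly over the laws with $\max_j\|b_j\|\le C$ and $\rho\le\rho_0<1$.*

*Proof.* Take $\mathcal G=\mathcal H\cup(\mathcal H-\mathcal H)$. The difference $\Delta=B_\xi-B$ is a function of $V$. Subtracting its mean does not change (4.2), and then
$$(1-\rho^2)\|\Delta\|^2\le E\operatorname{Var}(\Delta|Z)\lesssim d^2(\xi).$$
Put $\omega_\xi=1/K^*e^\Delta-1$. Then $|\omega_\xi+K^*\Delta|\lesssim K^*(\Delta^2)$, and
$$\psi_n(g,\xi)-G(g)=\frac{\mathbb F_n(g^\circ(1+\omega_\xi))}{\mathbb F_n(r(1+\omega_\xi))}.$$
Apply Lemma 2.1 to $g^\circ\omega_\xi$ and $r\omega_\xi$, and note that $\sup_g|\mathbb F_ng^\circ|=O_p(n^{-1/2})$. Whp, uniformly for $d(\xi)\le2\delta_n$,
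$$|\psi_n(g,\xi)-\psi_n(g,\xi_0)+\langle Kg^\circ,\Delta\rangle|\lesssim\delta_n^2.$$

The function $m_g$ may be unbounded, so we truncate its Neumann series:
$$m_{n,g}=\sum_{0\le l<\log^{3/2}n}(KK^*)^lKg^\circ,\qquad S_{n,g}=K^*m_{n,g}(Z)-m_{n,g}(V).$$
Conditional expectations preserve bounds and brackets. So $S_{n,g}$ satisfies the size and entropy conditions of Theorem 4.1. Moreover,
$$P(S_{n,g}\Delta)=-\langle Mm_{n,g},\Delta\rangle=-\langle Kg^\circ,\Delta\rangle+O(1/n).$$
This proves (4.1).

The map $g\mapsto S_{n,g}$ is linear, with $\|S_{n,g}\|\le C\|g\|_{F,2}$. It converges uniformly to $S_g=K^*m_g-m_g$, which lies in $\mathcal T$ by the density assumed in (A2). Thus all of Theorem 4.1 applies. The constants used for part (i) depend on $P$ only through bounds on $\|b_j\|$ and $1/(1-\rho)$. This gives the last assertion of the theorem.

At level $l$ there are at most $e^{C(l+1)}$ links $g=\Pi_lh-\Pi_{l-1}h$. Whp they satisfy
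$$\|\hat f_g\|_n+\|S_{n,g}\|_n\le C(2^{-l}+n^{-1/8}).$$
For $e^{C(l+1)}$ arrays of norm at most $\sigma$, bounded by $2\log^2n$, Bernstein's inequality gives
$$E\big[\max|\mathbb N_n(f)|\,\big|\,\mathcal F_n\big]\le C\big\{\sigma\sqrt{l+1}+(l+1)n^{-1/2}\log^2n\big\}.\tag{a}$$
Apply (a) to $\hat f_g-S_{n,g}$ and sum over $l\le l_n$. By Theorem 4.1(iii) and the summable bound above, the sum is $o_p(1)$. The biases add up to $O(\epsilon_n\log n)$, and $\psi_n(h-\Pi_{l_n}h,\xi_0)=O_p(1/n)$. Hence, uniformly in $h$,
$$\sqrt n(\mathbb G_n-G)(h)=\sqrt n\,\mathbb F_nh^\circ+\mathbb N_n(S_{n,\Pi_{l_n}h})+o_p(1).$$

For fixed $h$ the right side is $\sqrt n\,\mathbb P_n\tilde h+o_p(1)$. The class $\{h^\circ\}$ is Donsker. For the second term, apply (a) to the links above a fixed level $l$, and to the differences $\Pi_lh-\Pi_lh'$ with $\|h-h'\|_{F,2}\le2^{-l}$. The total is at most $C2^{-l}\sqrt{l+1}+o_p(1)$, which proves asymptotic equicontinuity. Regularity follows from Le Cam's third lemma. □

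In the index model the order and signs of the factors are not identified. We fix them, for each candidate and for the truth, by matching to the directions of $\tilde\xi$. By Proposition 2.2 this is unambiguous on $\mathcal C_n$ whp. Only finitely many labelings can occur, so in the proof we may regard the labeling as fixed.

**Theorem 4.3 (CLT in the index model).** *Assume (B1)–(B3), and let $\psi$ be a coordinate of a direction or a contrast. Then $\sqrt n(\hat\psi-\psi)=O_p(1)$. Unless $\dot\psi\equiv0$,*
$$\sqrt n(\hat\psi-\psi)/\hat\sigma\to_dN(0,1).$$
*If (B4) also holds, then*
$$\hat\psi=\psi+\mathbb P_nS^\circ+o_p(n^{-1/2}).$$
*In that case the estimators are jointly asymptotically normal. They are regular and efficient whenever the submodel in $\theta$ is Hellinger differentiable as in section 3.*

*Proof.* We first verify (4.1) for a fixed $S=De^{-B}\in\mathcal S_\psi$. For $\tau$ near $\theta_j$, define $\kappa_j(t,\tau)$ by
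$$\int D(x)\,a(\tau^Tx)\,dy\,G(dz)=\int a(t)\,\kappa_j(t,\tau)\,dt.$$
Changing the variable $y$ along $\theta_j^y$ shows that $\kappa_j$ is smooth in $(t,\tau)$, with support in a fixed interval. No smoothness of $G$ or $a$ is involved. Let $\dot\kappa_j$ be its $\tau$-gradient at $\theta_j$. For $a$ with locally square integrable derivative,
$$\int a\,\dot\kappa_j=P[S\,X\,a'(\theta_j^TX)].\tag{a}$$

Let $d(\xi)\le2\delta_n$. By Taylor's formula and (2.1), up to an error $\lesssim\delta_n^2$,
$$P[S(B_\xi-B)]=\sum_j\int(a_j-b_j)\kappa_j^D+\sum_j(\tau_j-\theta_j)^T\!\int b_j\dot\kappa_j+\sum_j(\tau_j-\theta_j)^T\!\int(a_j-b_j)\dot\kappa_j.\tag{b}$$
The vector $\tau-\theta$ is within $O(|\tau-\theta|^2)$ of a vector $\dot\theta$ allowed in (3.3). By (a) and the definition of $\mathcal S_\psi$, the first two sums equal $\psi(\xi)-\psi(\xi_0)$, up to an error $\lesssim\delta_n^2$.

For the third sum we use (B3). Homogeneous parts of relations are relations. Under (B3), those of each degree form the kernel of a matrix of locally constant rank, so each extends smoothly as $\theta_j$ moves in a direction $v$. Differentiating shows that, for every relation $(p_l)$,
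$$(v^Tx)\,p_j'(\theta_j^Tx)=\sum_l\tilde p_l(\theta_l^Tx)+\text{a function of }z,\qquad\deg\tilde p_l\le k_0.$$
Each $\kappa_l^D$ is orthogonal to polynomials of degree at most $k_0$, so (a) gives $\int p_j\dot\kappa_j=0$. Thus each component of $\dot\kappa_j$, placed in position $j$, is a balanced tuple. By both parts of (2.1), the third sum in (b) is $\lesssim\delta_n^2$.

So each fixed $S\in\mathcal S_\psi$ meets the conditions of Theorem 4.1 for large $n$. A sequence $S_n\to S^\circ$ in $\mathcal S_\psi$ that changes slowly enough meets them too.

It remains to show that $\mathcal T_0\subset\mathcal T$. The functions $a_j(\theta_j^TX)$ are scores, up to constants, by Proposition 2.1. For a $\theta$-score, take unit-normalized directions $\theta_j+n^{-1/2}u_n$ with $u_n\to\dot\theta_j$, and put
$$\Phi_t(x)=x+tn^{-1/2}(u_n^Tx)(\theta_j^y,0),\qquad0\le t\le1.$$
With $\phi(x)=x\,b_j'(\theta_j^Tx)$, we have
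$$\sqrt n\,\big\{b_j((\theta_j+n^{-1/2}u_n)^Tx)-b_j(\theta_j^Tx)\big\}=\int_0^1(1+o(1))\,u_n^T\phi(\Phi_tx)\,dt.$$
The map $\Phi_t$ fixes $z$ and has Jacobian $1+o(1)$. By Proposition 2.1, $B\circ\Phi_t-B\to0$ uniformly on $\Omega_n$. The operators $\phi\mapsto1_{\Omega_n}\,\phi\circ\Phi_t$ are therefore uniformly bounded on $L_2(P)$. They tend to the identity on continuous functions of compact support, and hence on all of $L_2(P)$. Since $\phi\in L_2(P)$ by (B1), the $\theta$-scores are scores.

Theorems 4.1 and 3.3 now give all the assertions. □

Without (B4), the intervals $\hat\psi\pm z_{\alpha/2}\hat\sigma/\sqrt n$ remain asymptotically valid, but we do not claim efficiency.

## 5. Examples and applications

**Example 5.1 (Two samples with unknown biases).** Let $s=2$ and $w_1=w_2=1$. Let $\rho_G$ be the maximal correlation of $T_1$ and $T_2$ under $G$. With constants depending only on $\sup|b_j|$,
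$$E\operatorname{Var}(a(V)|Z)\asymp G(a_1(T_1)-a_2(T_2))^2,\qquad\operatorname{Var}a(V)\asymp\inf_c\sum_jG(a_j(T_j)-c)^2.\tag{5.1}$$
Hence $1-\rho^2\asymp1-\rho_G$.

For instance, let one survey be selected on age and another on income, with unknown monotone weights bounded away from zero and infinity. If $\rho_G<1$, the joint distribution function of all recorded variables is estimated efficiently, however irregular $G$ may be.

Suppose that in fact there is no bias and the sampling fractions are equal. Let $h_1(T_1)$ and $h_2(T_2)$ be bounded and standardized, with $E(h_1|T_2)=\varrho h_2$ and $E(h_2|T_1)=\varrho h_1$. Then $h_1\pm h_2$ are eigenfunctions of $K^*K$ with eigenvalues $(1\pm\varrho)/2$. The asymptotic variance for $G(h_1)$ is $2(1+\varrho^2)/(1-\varrho^2)$, against $1$ when the weights are known.

**Example 5.2 (Choice-based sampling with biased enrichment).** Let $T_1$ be a response with finitely many values and let $T_2$ be a covariate vector. The first sample is choice-based, with unknown aggregate shares. Gill and Wellner restore connectedness by adding a random sample from $G$.

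By Theorem 4.2, the added sample may itself be selected on $T_2$ in an unknown way, subject to (A2). Condition (A3) holds unless some nonconstant function of the response is determined by the covariates. No model for the response is needed.

**Example 5.3 (Sample selection without exclusion restrictions).** Let $Y=\beta^TZ+\varepsilon$, where $\varepsilon$ has density $g$ and is independent of $Z$. A unit is observed with probability $w(Y-\zeta^TZ)$, where $\zeta\ne\beta$. All of $\beta$, $\zeta$, $g$ and $w$ are unknown, and nothing is recorded about unselected units. This is the model of Heckman (1979) when the selection disturbance is a nonzero multiple of $\varepsilon$ plus independent noise.

Assume that $g$ and $w$ are positive, that $\int g'^2/g$ and $\int w'^2/w$ are finite, and that neither logarithm is a polynomial. Let $Z$ be bounded and satisfy (B2). Then (B1), (B3) and (B4b) hold. Hellinger differentiability holds because $\sqrt g$ and $\sqrt w$ are bounded, with derivatives in $L_2$.

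So the pair $\{\beta,\zeta\}$ is estimated efficiently. The known sign of one nonzero coordinate of $\beta-\zeta$ tells the two vectors apart. Here $k_0=1$, so $g$ and $w$ are determined up to exponential tilting, and their contrasts are estimated efficiently too. By comparison, Honoré and Hu (2020) and Kim and Lee (2025) allow more general disturbances, but use the covariates of unselected units.

Normal errors must be excluded. Put $t=y-\zeta^Tz$ and $u=(\beta-\zeta)^Tz$. For $c>1$, the functions $(t-u)^2$ and $(t-cu)^2/c$ differ by a function of $t$ plus a function of $z$. These are absorbed by $w$ and $G$, so $\beta$ is not identified.

**Example 5.4 (Independent components after selection).** Let $p=0$, and let $X$ be an invertible linear mixture of $q$ independent sources. Let the observed units pass an unknown number of selection stages, each depending on an unknown index. Under (B1) and (B3), Theorem 4.3 estimates the source and selection directions together at rate $\sqrt n$. Deciding which directions are the sources requires outside information.

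Logistic or Laplace sources with probit or logit selection give a log-concave density. Then (B4c) holds and the estimators are efficient.

Without selection, (B3) and (B4a) are automatic. Independent component analysis is then efficient for positive source densities with non-polynomial logarithms, finite variance, and finite Fisher information for location and scale. Read without reference to selection, the case $m>q$ gives $\sqrt n$ inference for the directions of a projection pursuit density or an overcomplete product of experts, under (B1) and (B3).
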